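# Chromy's Algorithm for Many Variance Constraints: Its Worst-Case Stopping Time and a Faster Variant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case stopping time of Chromy's allocation algorithm up to a logarithmic factor. With real-valued sample sizes truncated to the stratum bounds, the algorithm converges on every feasible problem. Suppose that the optimal total sample size is $n$, that there are $O(n)$ constraints, and that a census would meet them with a fixed margin. Then, from unit multipliers, $O(n\log n/\varepsilon^2)$ iterations reach tolerance $\varepsilon$. For small $\varepsilon$ and $n\ge C\log(1/\varepsilon)$, order $n/\varepsilon^2$ iterations can be necessary. We also give a variant that needs no margin and satisfies every constraint exactly. It comes within a factor $1+\varepsilon$ of the minimum in $\varepsilon^{-1/2}$ iterations, times a squared logarithm.

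**Key words:** sample allocation, stratified samples, variance constraints, Chromy's algorithm, iteration complexity

## 0. Introduction

A survey that publishes several variables for many domains has a variance constraint for each estimate. The smallest stratified sample that meets them all is usually computed by Chromy's algorithm [C], [B], [BB]. It keeps one multiplier per constraint, and repeatedly multiplies it by the squared ratio of the constraint's value to its bound.

Glassbrenner [G] describes the exact solution for nested constraints on one variable. She contrasts it with Chromy's algorithm, whose convergence she regards as uncertain and whose running time depends on the tolerance and the starting point. We address both matters for arbitrary constraints.

Theorem 1 shows that the algorithm, truncated to the stratum bounds, always converges, and it bounds the error of each iterate. This is the easier half, because the iteration has relatives outside sampling. Without bounds it is, up to scaling, a case of Arimoto's algorithm [A]. It is also the multiplier method for the modified inverse barrier [P], applied to the reciprocals of the constraint functions. Our proof uses the relative entropy argument from that literature [IST], [PT].

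Theorem 2 shows that the resulting bound is sharp up to a logarithm, even for the *first* iteration at which the constraints hold within tolerance. Thus the stopping time can grow in proportion to the sample size, with only logarithmically many strata. The cause is what control engineers call windup. The multiplier of a slack constraint decays so far that it cannot respond when the constraint is later violated.

Theorem 3 removes windup by a floor on the multipliers and adds momentum. Without upper bounds on the sample sizes, our problem is $\alpha$-fair packing with $\alpha=2$. The best published bounds we know for iterations of this kind are then of order $1/\varepsilon$, up to logarithms [A], [DFO]. Near a census the problem resembles a packing linear program, for which order $1/\varepsilon$ was reached recently [DK]. We obtain order $\varepsilon^{-1/2}$, up to logarithms, however many strata are at or near a census.

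The momentum scheme is Nesterov's [N], and keeping multiplicative weights away from zero is a familiar device [HW]. Acceleration of related methods was observed numerically in [HRX], but smoothness relative to entropy does not by itself permit it [AO].

Sections 1 and 2 contain the problem and the results. Section 3 collects the supporting propositions, and Section 4 completes the proofs. Sample sizes are real numbers throughout, and arithmetic is exact.

## 1. The Problem and its Transformation

**Example 1** The running example of [G] has strata of sizes 10, 20, 30 and 10. The variance of the estimated grand total is

$$100/x_1+1600/x_2+900/x_3+400/x_4-160,$$

and it must be at most 1.69. Chromy's algorithm compares the sum of the four fractions with 161.69. If it stops when that sum is 1% too large, the variance is 3.31, almost twice its bound. So the difference between approximate and exact feasibility can matter.

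In general, there are $N$ strata and $J$ constraints, each on the Horvitz–Thompson estimator of some variable over some union of strata. Moving the finite population correction to the right side and dividing gives the following.

**The Problem** Let $A=(a_{ji})$ be a nonnegative $J\times N$ matrix with no zero row, and let $1\le l_i\le u_i<\infty$. Minimize $x_1+\dots+x_N$ over the box $l\le x\le u$, subject to

$$V_j(x):=\sum_i a_{ji}/x_i\le1\qquad(1\le j\le J).$$

Unequal unit costs can be absorbed by rescaling the $x_i$. Set $\gamma:=\min_j(1-V_j(u))$. The Problem is feasible exactly when $\gamma\ge0$, which we assume.

Now put $y_i:=1/x_i-1/u_i$. A stratum is forced to have $x_i=u_i$ if $l_i=u_i$, or if it occurs in a constraint with $V_j(u)=1$. Remove such strata, and any constraints left empty. This subtracts a nonnegative constant from the objective, so approximation ratios carry back to the Problem. Scale each remaining constraint, including each lower bound $y_i\le1/l_i-1/u_i$, to have right side 1.

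**The Transformed Problem** Let $B$ be the resulting nonnegative matrix. It has $m\le J+N$ rows and no zero row or column. Minimize

$$\Phi(y):=\sum_i (y_i+1/u_i)^{-1}\quad\text{subject to } By\le\mathbf 1,\ y\ge0.$$

**Notation** We write $|v|$ for the sum of the coordinates of $v$. Inequalities between vectors are coordinatewise. The unique solution of the Problem is $x^*$, and $n:=|x^*|$, $U:=|u|$. We put $\mathrm{kl}(a,b):=a\ln(a/b)-a+b$, and for $\lambda\ge0$,

$$L(x,\lambda):=|x|+\sum_j\lambda_j(V_j(x)-1),\qquad g(\lambda):=\min_{l\le x\le u}L(x,\lambda)\le n.$$

In the variables $1/x_i$ the objective is convex and the constraints are linear. So even when $\gamma=0$ there is a Kuhn–Tucker vector $\lambda^*\ge0$. That is, $x^*$ minimizes $L(\cdot,\lambda^*)$ on the box, and $V_j(x^*)=1$ whenever $\lambda_j^*>0$. We fix one.

## 2. Statement of the Algorithms

**Defn** For $\lambda\ge0$, let $x_i(\lambda)$ be the point of $[l_i,u_i]$ nearest to $\sqrt{(A^T\lambda)_i}$. *Chromy's algorithm* starts from a positive vector $\lambda^0$ and sets

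$$x^k:=x(\lambda^k),\qquad \lambda_j^{k+1}:=\lambda_j^k\,V_j(x^k)^2.$$

Implementations treat the bounds in different ways. We always mean this truncated form.

**Theorem 1** Let $D:=\sum_j\mathrm{kl}(\lambda_j^*,\lambda_j^0)$. For every feasible Problem, every positive $\lambda^0$ and every $k\ge1$,

$$\sum_i\frac{(x_i^k-x_i^*)^2}{x_i^*}\le\frac D{2k}.$$

If $0<\varepsilon\le1$ and $k\ge2D/\varepsilon^2$, then $|x_i^k/x_i^*-1|\le\varepsilon/2$ for all $i$, and $V_j(x^k)\le1+\varepsilon$ for all $j$. If $\lambda^0=\mathbf 1$ and $\gamma>0$, then $D\le J+(n/\gamma)\ln(n/\gamma)$.

**Theorem 2** There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n_0\ge C\ln(1/\varepsilon)$. Then there is a Problem with $n\le n_0$, $\gamma\ge1/2$, all $l_i=2$, and $N,J\le C\ln(n_0/\varepsilon)$, on which Chromy's algorithm with $\lambda^0=\mathbf 1$ has

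$$\max_jV_j(x^k)>1+\varepsilon\qquad\text{for every }k\le c\,n_0/\varepsilon^2.$$

This Problem involves two survey variables, and any two of its domains are disjoint or nested.

On these Problems the bound of Theorem 1 is $O(n_0\ln n_0/\varepsilon^2)$, so the two theorems differ by a factor $O(\ln n_0)$.

Our second algorithm works on the Transformed Problem. Fix $0<\varepsilon\le1/16$ and set

$$q:=\varepsilon^{-1/2},\quad K:=\frac{mU}{\varepsilon},\quad \Lambda:=7\ln K,\quad \theta:=\frac{\sqrt\varepsilon}{40\Lambda},\quad\beta:=1-\theta,\quad\zeta:=\frac\varepsilon m.$$

We smooth the truncation at $u_i$ by putting, for $s>0$,

$$\xi_i(s):=(s^{-q/2}+u_i^{-q})^{-1/q},\qquad y_i(s):=1/\xi_i(s)-1/u_i.$$

For positive $\lambda\in\mathbb R^m$, let $y[\lambda]$ have coordinates $y_i((B^T\lambda)_i)$. Square brackets have this meaning for other functions too. Finally, let

$$e_i(Y):=\min\{Y_i,\ \varepsilon(Y_i+1/u_i)\}.$$

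This is how much $Y_i$ falls when the sample size is divided by $1-\varepsilon$ and then truncated at $u_i$.

**Defn** The *floored algorithm* starts from $\lambda^0:=U\mathbf 1$, $z^0:=\zeta\mathbf 1$, $G^0:=0$, $Y^0:=y[\lambda^0]$ and $M^0:=Be(Y^0)$. For $k\ge1$ it sets

$$\begin{aligned}
p^k&:=\beta\lambda^{k-1}+\theta z^{k-1},\\
Y^k&:=\beta Y^{k-1}+\theta y[p^k],\qquad M^k:=Be(Y^k),\\
G^k&:=\max\{0,\ \beta G^{k-1}+\theta(By[p^k]-\mathbf 1)\},\\
z_j^k&:=\zeta\exp(\Lambda G_j^k/M_j^k),\\
\lambda^k&:=\beta\lambda^{k-1}+\theta z^k.
\end{aligned}$$

Its $k$th allocation is $\hat x_i^k:=(Y_i^k-e_i(Y^k)+1/u_i)^{-1}$.

Here $G_j$ is the accumulated violation of constraint $j$, and $M_j$ is the violation that the slight enlargement of the sample can repair. An iteration takes three products with $B$ or $B^T$ and $O(m)$ scalar operations.

**Theorem 3** For every feasible Problem and $0<\varepsilon\le1/16$, each $\hat x^k$ satisfies all variance constraints and stratum bounds exactly. Moreover,

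$$|\hat x^k|\le(1+10\varepsilon)\,n\qquad\text{for all }k\ge280\,\varepsilon^{-1/2}\ln^2(mU/\varepsilon).$$

The bound involves neither $\gamma$ nor the entries of $A$. In Example 1, every iterate has variance at most 1.69. We have not tuned the constants, and we make no claim about speed on small problems.

## 3. Preliminaries

We begin with Chromy's algorithm. If $s=A^T\lambda$ and $x=x(\lambda)$, the definition of truncation gives

$$(x_i^2-s_i)(x_i'-x_i)\ge0\qquad\text{for all }x'\text{ in the box}.\tag{1}$$

**Prop 1** Let $x=x(\lambda)$. For all $x'$ in the box,

$$L(x',\lambda)\ge L(x,\lambda)+\sum_i(x_i'-x_i)^2/x_i'.$$

In particular, $g(\lambda)=L(x(\lambda),\lambda)$ and $x^*=x(\lambda^*)$.

**Proof** The difference between the two sides is $\sum_i(x_i^2-s_i)(x_i'-x_i)/(x_ix_i')$. □

**Prop 2** Let $x=x(\lambda)$, $V_j=V_j(x)$ and $\lambda_j'=\lambda_jV_j^2$. Then

(a) $g(\lambda')\ge g(\lambda)$,

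(b) $g(\lambda)+g(\lambda')\ge2|x|+|\lambda'|-|\lambda|$,

(c) $|x|+\sum_j\lambda_j^*\ln V_j\ge n$.

**Proof** Let $x'$ be in the box. Multiply the inequality $V_j^2/x_i'\ge2V_j/x_i-x_i'/x_i^2$ by $\lambda_ja_{ji}$ and sum over $i$ and $j$. Together with (1), this gives

$$L(x',\lambda')\ge|\lambda'|+\sum_i(1-s_i/x_i^2)x_i'\ge|\lambda'|+|x|-\sum_j\lambda_jV_j.$$

So the right side is a lower bound for $g(\lambda')$. Also $g(\lambda)=|x|+\sum_j\lambda_jV_j-|\lambda|$. Adding gives (b). Subtracting gives $g(\lambda')-g(\lambda)\ge\sum_j\lambda_j(V_j-1)^2$, and hence (a).

If $\lambda_j^*>0$, the weights $a_{ji}/x_i^*$ sum to 1. By Jensen's inequality,

$$\ln V_j\ge\sum_i\frac{a_{ji}}{x_i^*}\ln\frac{x_i^*}{x_i}\ge\sum_i\frac{a_{ji}}{x_i^*}\Big(1-\frac{x_i}{x_i^*}\Big).$$

With $s^*=A^T\lambda^*$, the left side of (c) is therefore at least $n+\sum_i(1-s_i^*/x_i^{*2})(x_i-x_i^*)$. Now apply (1) at $\lambda^*$. □

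Next we build a small Problem that exhibits windup at a prescribed time.

**Defn** For small $\delta,\eta>0$, let $\delta_\pm:=\delta(1\pm\eta)$, $b:=(1-\delta_-)/\delta_-$ and $d:=\sqrt{1+\eta/2}$. The *$(\delta,\eta)$-block* has two strata, no bounds, and the three constraint functions

$$V_\pm:=(1-\delta_\pm)\,b/x_1+\delta_\pm/x_2,\qquad V_0:=d/x_2.$$

The first two constraints are nearly identical, so weight passes between their multipliers very slowly. As it does, $x_2$ drifts down through $d$.

**Prop 3** There is an absolute constant $\eta_0>0$ such that the following holds for $\delta,\eta\le\eta_0$. Let $T:=1/(\delta\eta^2)$, and run Chromy's algorithm on the block from unit multipliers. Then $V_0(x^k)>1+\eta/50$ whenever $T\le k\le3T/2$.

**Proof** Implied constants are absolute, and $o(1)$ tends to zero with $\max(\delta,\eta)$, uniformly in $k$. At any iteration put

$$\omega:=\ln(\lambda_-/\lambda_+),\quad f(\omega):=\frac2{1+e^\omega},\quad\mu:=d\lambda_0,\quad Z:=b/x_1,\quad S:=\lambda_++\lambda_-.$$

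The mean of $\delta_\pm$ with weights $\lambda_\pm$ is $\bar\delta=\delta_-+\delta\eta f(\omega)$. The allocation step gives

$$SZ^2=\frac b{1-\bar\delta},\qquad x_2^2=\frac\varphi{Z^2}+\mu,\qquad\text{where }\varphi:=\frac{b\bar\delta}{1-\bar\delta}=1+\eta(f(\omega)+o(1)).$$

Since $\varphi\ge1$, the number $r:=1-(\varphi+Z^2\mu)^{-1/2}$ lies in $[0,1)$. Also $V_\pm=Z(1-\delta_\pm r)$.

We now index these quantities by the iteration. For all $k\ge0$ the multiplier step gives

$$\omega_{k+1}-\omega_k=(4+o(1))\delta\eta\, r_k,\qquad\mu_{k+1}=\mu_kd^2/(x_2^k)^2\le d^2.$$

It also gives $S_{k+1}=S_kZ_k^2(1+O(\delta r_k))$ and $\bar\delta_{k+1}-\bar\delta_k=O(\delta r_k)$. Hence

$$Z_{k+1}=1+O(\delta r_k).\tag{2}$$

For $k\ge1$ it follows that $(x_2^k)^2\le3$, so that $\mu_k\le3\mu_{k+1}$. It also follows that $r_k=\eta(f(\omega_k)/2+o(1))+O(\mu_k)$. Substituting, we obtain

$$\omega_{k+1}-\omega_k=\frac{2f(\omega_k)+o(1)}T+O(\delta\eta\mu_k)\qquad(k\ge0),\tag{3}$$

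$$(x_2^k)^2=1+\eta(f(\omega_k)+o(1))+(1+o(1))\mu_k\qquad(k\ge2).\tag{4}$$

The case $k=0$ of (3) holds because $\mu_0\ge1$.

Let $\Omega$ solve $\Omega'=2f(\Omega)$ with $\Omega(0)=0$, so that $\Omega(\tau)+e^{\Omega(\tau)}-1=4\tau$. This function is increasing and concave, with $\Omega(1)>1.3$ and $\Omega(3/2)>1.65$. We prove by induction that

$$\mu_k\le3e^{-\eta k/25}\qquad(k\le3T/2).\tag{5}$$

This is clear for $k\le2$. Suppose it holds before step $k$. Then the last terms of (3) sum to $O(\delta)$ over the earlier steps. So (3) is Euler's scheme for $\Omega$, with step $1/T$ and total perturbation $o(1)$. As $f$ is Lipschitz, Gronwall's inequality gives $\omega_t=\Omega(t/T)+o(1)$ for $t\le k$.

Since $f(\Omega)$ is decreasing and $\Omega$ is concave,

$$\sum_{t<k}f(\Omega(t/T))\ge\frac T2\,\Omega(k/T)\ge0.55k.$$

By (4), $\ln(\mu_{t+1}/\mu_t)\le\eta(1/2-f(\omega_t)+o(1))$ for $t\ge2$. Hence $\ln\mu_k\le\ln2+\eta-(0.05-o(1))\eta k$, which proves (5).

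Finally, let $T\le k\le3T/2$. Then $\mu_k=O(\delta\eta)$ by (5), and $f(\omega_k)\le0.43+o(1)$. By (4), $(x_2^k)^2\le1+0.44\eta$. Since $d^2=1+0.5\eta$, we get $V_0>1+\eta/50$. □

The remaining propositions concern the floored algorithm. Note that $K\ge16$, $\Lambda>19$, $q\ge4$ and $q\theta=1/(40\Lambda)$. In particular, $\beta^{-q/2}<1.01$. We omit the stratum index when only one stratum is involved.

**Defn** For $s>0$ and $0<x\le u$, let $\kappa(s):=-s\,y'(s)$ and

$$F(x):=\int_0^x(1-(v/u)^q)^{-2/q}dv,\qquad h(s):=\min_{0<x\le u}\{F(x)+s(1/x-1/u)\}.$$

**Prop 4** (a) The function $y$ is positive, decreasing and convex, and $s\,y(s)\le u$.

(b) We have $\kappa\le qy/2$ and $\kappa\le(y+1/u)/2$. Also $\sqrt s\,\kappa(s)$ is nonincreasing, and $s^{q/2}\kappa(s)$ is nondecreasing.

(c) We have $x\le F(x)\le(1+6\varepsilon)x$. The minimum defining $h(s)$ occurs at $\xi(s)$, and $h'=y$.

**Proof** The function $1/\xi$ is the $q$-norm of $(s^{-1/2},1/u)$, so it is convex and decreasing, and it exceeds $1/u$. Differentiation gives

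$$\kappa=\frac{1-(\xi/u)^q}{2\xi}=\frac{(\xi/\sqrt s)^q}{2\xi}.$$

Now $y=(1-\xi/u)/\xi$, the function $\xi$ increases, and $\xi/\sqrt s$ decreases and is at most 1. These facts and Bernoulli's inequality give (b). They also give $y\le2\kappa\le\xi/s$, which completes (a).

The integrand of $F$ is increasing and at least 1. So $1\le F(x)/x\le F(u)/u$. Substitute $t=(v/u)^q$, and use $a^{4/q}-1\le(4/q)(a-1)$ with $a=(1-t)^{-1/2}$. This gives

$$\frac{F(u)}u-1\le\frac4{q^2}\int_0^1\frac{(1-t)^{-1/2}-1}t\,dt=\frac{8\ln2}{q^2}<6\varepsilon.$$

The derivative of the expression defining $h$ has the sign of $(x^{-q}-u^{-q})^{-2/q}-s$. So the minimum is at $\xi(s)$, and $h'=y$ follows by differentiation. □

Put $\Gamma(\lambda):=\sum_ih_i((B^T\lambda)_i)-|\lambda|$. Evaluating each minimum at $x_i^*$ shows that

$$\Gamma(\lambda)\le(1+6\varepsilon)n.\tag{6}$$

Since $B_{ji}\le(B^T\lambda^0)_i/U$, part (a) also shows that $BY^0\le\mathbf 1$.

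Define $\lambda^{-1}\ge\lambda^0$ by $\lambda^0=\beta\lambda^{-1}+\theta z^0$. Then $p^k=(1+\beta)\lambda^{k-1}-\beta\lambda^{k-2}$ for $k\ge1$, and convexity gives

$$y[p^k]\ge(1+\beta)\,y[\lambda^{k-1}]-\beta\,y[\lambda^{k-2}].\tag{7}$$

The next proposition says that the repairable violation controls how quickly a constraint can deteriorate. This is what makes $\gamma$ irrelevant.

**Prop 5** For all $k\ge0$, we have $M^{k+1}\ge\beta M^k>0$ and $B\kappa[\lambda^k]\le2M^k/\varepsilon$. Moreover, if $\pi\ge\beta\lambda^k$, then

$$By[\pi]\le By[\lambda^k]+4\theta M^k/\varepsilon.\tag{8}$$

**Proof** The first claim holds because $e$ is monotone and $e(\beta Y)\ge\beta e(Y)$.

Fix a stratum $i$, and let $(f,\rho)$ be either $(y_i,q)$ or $(y_i+1/u_i,4)$. Let $f_k$ be the value of $f$ at $(B^T\lambda^k)_i$. Let $\bar f_k$ be $Y_i^k$ or $Y_i^k+1/u_i$ respectively. By Proposition 4(b), $s^{\rho/2}f(s)$ is nondecreasing. Since $f$ decreases and $\lambda^k\ge\beta\lambda^{k-1}$, we have $f_{k-1}\ge\beta^{\rho/2}f_k$.

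Put $W_k:=\bar f_k-\theta f_{k-1}$. Then $W_0\ge\beta f_0\ge f_0/\rho$, and (7) gives

$$W_k\ge\beta(W_{k-1}+\theta f_{k-1}).$$

Also $\beta^{1+\rho/2}(1+\rho\theta)\ge(1-3\rho\theta/4)(1+\rho\theta)\ge1$. So $W_k\ge f_k/\rho$ for all $k$, by induction. Therefore

$$Y_i^k\ge y_i[\lambda^k]/q,\qquad Y_i^k+1/u_i\ge(y_i[\lambda^k]+1/u_i)/4.$$

Proposition 4(b) now gives $e(Y^k)\ge(\varepsilon/2)\kappa[\lambda^k]$, which proves the second claim.

For (8), use the second claim and $y(\beta s)-y(s)\le\kappa(\beta s)\ln(1/\beta)\le2\theta\kappa(s)$. □

A large violation must therefore have been present for many steps. Because of the floor, earlier slack cannot offset it. We use this to show that the multipliers never jump upward.

**Prop 6** If $G^r\le M^r$ for all $r\le k$, then $z^{k+1}\le\frac32z^k$.

**Proof** Fix a row and omit its index. Let $v_r$ be its coordinate of $By[\lambda^r]-\mathbf 1$. We claim that $v_r\le M^r/(3\theta\Lambda)$ for all $r\le k$.

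Suppose the claim first fails at $t$. Put $\nu:=M^t/(3\theta\Lambda)$ and $w:=\lceil5\Lambda\rceil$. Then $w+1\le6\Lambda$ and $\beta^{w+1}\ge0.95$. For $\max(0,t-w-1)\le r<t$, we have $M^r\le1.1M^t$. Minimality of $t$ and repeated use of (8) give

$$1.1\nu\ \ge\ v_r\ \ge\ \nu-6\Lambda\cdot4.4\,\theta M^t/\varepsilon\ \ge\ 0.9\nu.$$

Since $v_0\le0$, we must have $t-w-1\ge1$. By (7), our coordinate of $By[p^r]-\mathbf 1$ is at least $0.7\nu$ for $t-w<r\le t$. As $G^{t-w}\ge0$,

$$G^t\ge5\Lambda\cdot0.95\cdot0.7\,\theta\nu>M^t.$$

This contradiction proves the claim.

Now use $M^{k+1}\ge\beta M^k$, and apply (8) with $\pi=p^{k+1}$. We get

$$\ln\frac{z^{k+1}}{z^k}\le\frac{\Lambda\theta\max\{0,\ v_k+4\theta M^k/\varepsilon\}}{\beta M^k}\le\frac1\beta\Big(\frac13+\frac1{400\Lambda}\Big)<\ln\frac32.\quad\square$$

**Prop 7** Let $s,\sigma>0$ and $0<\sigma'\le3\sigma/2$. Put $p:=\beta s+\theta\sigma$. Then

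$$h(\beta s+\theta\sigma')\ge\beta h(s)+\theta\{F(\xi(p))+\sigma'y(p)\}-9\theta^2\kappa(s)\frac{(\sigma'-\sigma)^2}\sigma.$$

**Proof** Let $R(v):=F(\xi(p))+v\,y(p)-h(v)$ be the gap between $h$ and its tangent at $p$. It is convex and nonnegative, with $R(p)=0$ and $R'(v)=y(p)-y(v)$.

Put $b:=\beta s$, $s':=b+\theta\sigma'$ and $\Delta:=\sigma'-\sigma$. Since $\kappa(b)\le1.01\kappa(s)$, it suffices to prove

$$R(s')\le\beta R(s)+8\theta^2\kappa(b)\Delta^2/\sigma.$$

*Case 1: $\sigma\le4s$.* For $v\ge b$ we have $R''(v)=\kappa(v)/v\le\kappa(b)/b$. So

$$R(s')\le\theta^2\Delta^2\kappa(b)/(2b)\le(2/\beta)\,\theta^2\kappa(b)\Delta^2/\sigma.$$

*Case 2: $\sigma>4s$ and $\sigma'\ge\sigma/2$.* Put $t:=|s'-p|$. Then $t\le\theta\sigma/2\le\beta(p-s)$. Convexity of $y$ gives $R(p+t)\le R(p-t)$, and convexity of $R$ gives $R(p-t)\le\beta R(s)$.

*Case 3: $\sigma>4s$ and $\sigma'<\sigma/2$.* Here $b\le s'\le p$, so $R(s')\le R(b)$. Also $R(b+\theta p)\le\beta R(s)$ by convexity. Since $\sqrt v\,\kappa(v)$ is nonincreasing,

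$$y(b)-y(p)\le2\kappa(b)(1-\sqrt{b/p})\le2\kappa(b)\theta\sigma/p.$$

Hence

$$R(b)-R(b+\theta p)\le\theta p\,(y(b)-y(p))\le2\theta^2\kappa(b)\sigma\le8\theta^2\kappa(b)\Delta^2/\sigma.\quad\square$$

**Defn** Let $Q_j^k:=M_j^k(z_j^k-\zeta)/\Lambda\ge0$ and $E_k:=\Phi(Y^k)+|Q^k|-\Gamma(\lambda^k)$.

**Prop 8** If $z^k\le\frac32z^{k-1}$, then $E_k\le\beta E_{k-1}+\theta\varepsilon$.

**Proof** Put $a:=By[p^k]-\mathbf 1$ and $H:=\sum_jM_j^{k-1}(z_j^k-z_j^{k-1})^2/z_j^{k-1}$. Apply Proposition 7 in each stratum, with $s=B^T\lambda^{k-1}$, $\sigma=B^Tz^{k-1}$ and $\sigma'=B^Tz^k$. By the Cauchy–Schwarz inequality,

$$(\sigma_i'-\sigma_i)^2/\sigma_i\le\sum_jB_{ji}(z_j^k-z_j^{k-1})^2/z_j^{k-1}.$$

Summing over strata, and using Proposition 5 and $F(x)\ge x$, we get

$$\Gamma(\lambda^k)\ge\beta\Gamma(\lambda^{k-1})+\theta\Phi(y[p^k])+\theta\,a\cdot z^k-18\theta^2H/\varepsilon.\tag{9}$$

Now fix a row and omit its index. For every $z>0$, the definition of $z^k$ gives

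$$G^kz-\frac{M^k}\Lambda\mathrm{kl}(z,\zeta)=Q^k-\frac{M^k}\Lambda\mathrm{kl}(z,z^k).$$

Also $G^kz^k\le(\beta G^{k-1}+\theta a)z^k+\theta\zeta$. This is clear if $G^k>0$, and otherwise it follows from $z^k=\zeta$ and $a\ge-1$.

Use the displayed identity at steps $k$ and $k-1$, both with $z=z^k$. Since $M^k\ge\beta M^{k-1}$,

$$Q^k\le\beta Q^{k-1}+\theta az^k+\theta\zeta-\frac{\beta M^{k-1}}\Lambda\mathrm{kl}(z^k,z^{k-1}).$$

By Taylor's theorem and the hypothesis, $\mathrm{kl}(z^k,z^{k-1})\ge(z^k-z^{k-1})^2/(3z^{k-1})$. Summing over rows gives

$$|Q^k|\le\beta|Q^{k-1}|+\theta\,a\cdot z^k+\theta\varepsilon-\beta H/(3\Lambda).\tag{10}$$

Finally, $\Phi(Y^k)\le\beta\Phi(Y^{k-1})+\theta\Phi(y[p^k])$ by convexity. Add this to (10) and subtract (9). The terms in $H$ can be dropped, because $18\theta^2/\varepsilon=18/(40\Lambda)^2<\beta/(3\Lambda)$. □

## 4. Proof of the Theorems

**Proof of Theorem 1** Let $D_k:=\sum_j\mathrm{kl}(\lambda_j^*,\lambda_j^k)$. By parts (c), (b) and (a) of Proposition 2, in that order,

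$$\begin{aligned}
D_k-D_{k+1}&=2\sum_j\lambda_j^*\ln V_j(x^k)+|\lambda^k|-|\lambda^{k+1}|\\
&\ge2n-g(\lambda^k)-g(\lambda^{k+1})\ \ge\ 2(n-g(\lambda^{k+1})).
\end{aligned}$$

Since $D_k\ge0$ and $g(\lambda^k)$ is nondecreasing, summing gives $n-g(\lambda^k)\le D/(2k)$. Since $L(x^*,\lambda^k)\le n$, Proposition 1 with $x'=x^*$ gives the first assertion.

As $x_i^*\ge1$, for $k\ge2D/\varepsilon^2$ we have $|x_i^k/x_i^*-1|\le\varepsilon/2$. Hence $V_j(x^k)\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

For the last assertion, let $0<t<1$, and define $x$ by $1/x_i=(1-t)/x_i^*+t/u_i$. Then $x$ is in the box, $|x|\le n/(1-t)$, and $V_j(x)\le1-t\gamma$. So

$$n\le L(x,\lambda^*)\le n/(1-t)-t\gamma|\lambda^*|.$$

Letting $t\to0$ gives $|\lambda^*|\le n/\gamma$. For $\lambda^0=\mathbf 1$, it follows that $D\le J+\sum_j\lambda_j^*\ln\lambda_j^*\le J+(n/\gamma)\ln(n/\gamma)$. □

**Proof of Theorem 2** We place blocks on disjoint sets of strata, where they evolve independently.

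First multiply all coefficients of a block by 4. This multiplies $x^0$ by 2. For $k\ge1$ it multiplies $x^k$ by 4 and leaves the constraint values unchanged, so Proposition 3 still applies. By (2) and the formulas preceding it, all iterates are now at least 2, and they are bounded. The point $(4b,4d)$ is feasible and has total at most $8/\delta$. Take $l_i=2$, and take $u_i$ larger than all iterates and than twice this feasible point. Then truncation never acts, and $V_j(u)\le1/2$.

Assume $50\varepsilon\le\eta_0$, and put $T_*:=n_0/(120000\,\varepsilon^2)$. For each integer $t\ge0$ with $T_t:=\eta_0^{-3}(3/2)^t\le T_*$, include a block with

$$\eta_t:=\max\{50\varepsilon,\ (\eta_0T_t)^{-1/2}\},\qquad\delta_t:=1/(T_t\eta_t^2).$$

Both parameters are at most $\eta_0$. By Proposition 3, this block has a constraint value above $1+\varepsilon$ for $T_t\le k\le T_{t+1}$. These intervals cover all $k$ with $T_0\le k\le T_*$.

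For $k<T_0$, add one stratum with the constraints $8/x\le1$ and $4/x\le1$, and bounds $2\le x\le16$. Here $x^0=\sqrt{12}$, and each later $(x^k)^2$ is a mean of 64 and 16 with positive weights. So $8/x^k>1$ for all $k$. Since $T_0$ is an absolute constant, $8/x^k>1+\varepsilon$ for all $k<T_0$ once $\varepsilon_0$ is small enough.

There are $O(\ln(n_0/\varepsilon))$ blocks, and $8/\delta_t\le8/\eta_0+20000\,\varepsilon^2T_t$. Since $\sum_t T_t\le3T_*$,

$$n\le O(\ln(n_0/\varepsilon))+n_0/2.$$

This is at most $n_0$ when $C$ is large enough.

To realize the Problem with two survey variables, use one for all the constraints $V_+$ and the other for all the constraints $V_-$. The remaining constraints involve a single stratum and can be placed on either variable. □

**Proof of Theorem 3** Induction on $k$, starting from $BY^0\le\mathbf 1$, gives

$$BY^k-\mathbf 1\le G^k\le\max\{0,\ BY^k-\theta\mathbf 1\}.\tag{11}$$

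We prove by induction that

$$G^k\le M^k\qquad\text{and}\qquad E_k\le\beta^kmU+\varepsilon.\tag{12}$$

For $k=0$ we have $G^0=Q^0=0$. Also $\Gamma(\lambda^0)\ge\Phi(Y^0)-mU$, because $h\ge\xi$. So (12) holds.

Suppose (12) holds before step $k$. Proposition 6 gives $z^k\le\frac32z^{k-1}$, and Proposition 8 then gives the bound on $E_k$.

Fix a row $j$. If $G_j^k=0$, there is nothing more to prove. Otherwise (11) gives $(BY^k)_j>\theta$. Since $e(Y)\ge\varepsilon Y$, it follows that $M_j^k\ge\varepsilon\theta$. By (6),

$$Q_j^k\le E_k+\Gamma(\lambda^k)\le3mU.$$

Therefore

$$\frac{z_j^k}\zeta\le1+\frac{3mU\Lambda}{\varepsilon\theta\zeta}\le121\Lambda^2K^{5/2}\le K^7=e^\Lambda,$$

where the last inequality uses $K\ge16$. By the definition of $z_j^k$, this says that $G_j^k\le M_j^k$. So (12) holds for all $k$.

By (11) and (12), $B(Y^k-e(Y^k))\le\mathbf 1$. Also $Y^k-e(Y^k)\ge0$. Hence $\hat x^k$ is feasible.

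If $k\ge\theta^{-1}\ln K=280\,\varepsilon^{-1/2}\ln^2K$, then $E_k\le2\varepsilon\le2\varepsilon n$. Using (6) again,

$$|\hat x^k|\le\frac{\Phi(Y^k)}{1-\varepsilon}\le\frac{E_k+\Gamma(\lambda^k)}{1-\varepsilon}\le\frac{1+8\varepsilon}{1-\varepsilon}\,n\le(1+10\varepsilon)n.\quad\square$$

We can now compare the two algorithms by the same measure of accuracy.

**Cor** Let $0<\eta\le1/2$. In $O(\sqrt n\,\eta^{-1}\ln^2(mU/\eta))$ iterations, the floored algorithm finds a feasible $\hat x$ with $|\hat x_i-x_i^*|\le\eta\hat x_i$ for all $i$.

**Proof** A run with $\varepsilon=1/16$ gives a number $n'$ with $n\le n'\le2n$. Run the algorithm again with $\varepsilon=\eta^2/(10n')$. By Proposition 1 at $\lambda^*$,

$$\sum_i(\hat x_i-x_i^*)^2/\hat x_i\le|\hat x|-n\le\eta^2.$$

Since $\hat x_i\ge1$, the result follows. □

Up to logarithms, this is the square root of the number of iterations that Theorem 2 forces on Chromy's algorithm.

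**Remark on the proof** The usual analysis of momentum discards the term $\beta R(s)$ in Proposition 7, and then needs $z^k$ to be comparable to $\lambda^k$. Cases 2 and 3 use that term precisely where the two are not comparable. They require only that $z^k$ does not jump upward, which the floor guarantees through Proposition 6.

The blocks in Theorem 2 rely on two nearly proportional variables over one domain. This cannot happen in the setting of [G], and we have not determined the stopping time there.

**Conjecture** For nested constraints on a single variable, with $\gamma\ge1/2$ and $\lambda^0=\mathbf 1$, Chromy's algorithm reaches tolerance $\varepsilon$ within $n/\varepsilon$ iterations, up to logarithmic factors.
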